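\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.25in]{geometry}

\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\pto}{\xrightarrow{\,p\,}}

\begin{document}

\title{\bf A Short Proof of the Limit Theorem for Quasi-Posteriors under Partial Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We give a short, self-contained proof of Jiang's (2016) theorem on the total variation limit of a quasi-posterior under partial identification. Scheff\'e's argument, applied jointly to the data and the parameters, replaces the original term-by-term error analysis. Several of the original regularity conditions turn out to be unnecessary.

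\medskip
{\small
\noindent{\it Some key words:} Bernstein--von Mises theorem, moment inequalities, partial identification, quasi-posterior, Scheff\'e's lemma, total variation.}

\medskip
\noindent MSC2010 Classification Codes: 62F15, 62E20.

\section{Introduction}

When a model identifies only a set of parameter values, the influence of the prior persists in large samples. Jiang (2016, Theorem 1) describes the limit for a general quasi-likelihood in two parameters $(\lambda,\theta)$, where the data determine $\lambda$ once $\theta$ is given. In total variation, the quasi-posterior of $\lambda$ given $\theta$ becomes normal, and that of $\theta$ becomes a reweighted prior restricted to the identification region.

This paper gives a simpler proof of all four parts of that theorem. The apparent obstacle is the discontinuous indicator of the constraint on $\lambda$. We draw $\theta$ from its prior and the local value of $\lambda$ from its limiting normal law, independently of the data. The limit point then misses the discontinuity with probability one. The unnormalized posterior density is therefore a product of random variables that converge in probability. It also lies below a function whose integral converges, and these two facts give convergence in $L_1$.

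\subsection{Related works.}

Posterior limits for likelihoods that depend only on an identified reduced form are studied by Poirier (1998), Gustafson (2005) and Moon and Schorfheide (2012). Quasi-posteriors are developed by Chernozhukov and Hong (2003), and are applied to moment inequalities by Liao and Jiang (2010). Andrews and Mikusheva (2022) and Chernozhukov, Hansen, Kong and Wang (2025) obtain quasi-posterior limits without point identification, under different hypotheses.

The only earlier proof of Jiang's theorem that we know is the original one. It bounds six error terms separately ($T_{11}$, $T_{121}$, $T_{122}$, $T_2$, $S_1$ and $S_2$ in its Section 4). The present proof is simpler in two ways.

{\em Simplification (i) (The constraint and the prior).} Jiang treats the indicator by cutting the domain into three parts around a boundary layer of width $\delta$, and then letting $n\to\infty$ and $\delta\to0$. He treats the prior density by the mean value theorem. Both arguments need moment bounds, and both are made twice, once for each form of the limit. Here they are replaced by one observation: the constrained prior is almost surely continuous at the limit point.

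{\em Simplification (ii) (The integration).} We take the limit of the whole product before integrating, so the errors in its factors need not be separated. One inequality, (\ref{main}) below, then gives the convergence of the quasi-posterior.

The tools are classical. Inequality (\ref{main}) is the usual argument behind the convergence theorems of Scheff\'e (1947) and Pratt (1960); Glick (1974) treats random densities. Miller (2021, Theorem 4) uses this generalized dominated convergence for quasi-posteriors that concentrate at a point. Convergence in probability under a joint law of the data and a local parameter is used in the proof of Theorem 10.1 of van der Vaart (2000). From Jiang we keep the factorization of the quasi-likelihood into marginal and conditional parts, the Cauchy--Schwarz bound for the first, bounded convergence for the second, and the routine normalization and marginalization. All these steps are written out below, and no result of the works just cited is assumed in the proof.

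\section{Examples}

\subsection{Bayesian moment inequalities}\label{bmi}

Let $\bar m(\theta)=n^{-1}\sum_{i=1}^n m(W_i,\theta)\in\R^d$ be a sample moment. The restriction $Em(W,\theta)\ge0$ says that $Em(W,\theta)=\lambda$ for some $\lambda$ in $\Lambda=[0,\infty)^d$. Take as quasi-likelihood the $N(\bar m(\theta),I/n)$ density at $\lambda$, and write $h(\lambda,\theta)=p(\lambda|\theta)I_\Lambda(\lambda)$ for the constrained conditional prior. With $\phi$ the standard normal density, the quasi-posterior of $\theta$ is proportional to
\[
p(\theta)\int h\big(\bar m(\theta)+t/\sqrt n,\theta\big)\phi(t)\,dt .
\]
The integral tends to $h(Em(W,\theta),\theta)$ whenever $h(\cdot,\theta)$ is bounded, and is continuous at the single point $Em(W,\theta)$. The general proof follows this pattern.

\subsection{A limit on the boundary}\label{bad}

Let $\theta$ be uniform on $[0,1]$, let $\Lambda=[0,\infty)$ and $p(\lambda|\theta)=2\phi(\lambda)$, and take as quasi-likelihood the $N(\theta/\sqrt n,1/n)$ density at $\lambda$. The quasi-posterior of $\theta$ is proportional to
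\[
\int_{-\theta}^\infty\phi\big((\theta+t)/\sqrt n\big)\phi(t)\,dt .
\]
By bounded convergence, its total variation limit is proportional to the standard normal distribution function $\Phi(\theta)$. Substituting the maximizer $\theta/\sqrt n$ for $\lambda$ in the prior gives instead a density proportional to $\phi(\theta/\sqrt n)$, whose limit is uniform. Some condition at the boundary of $\Lambda$ is therefore needed.

\section{A general framework}

Let $\Lambda\subseteq\R^d$, and let $p(\theta)$ be a probability density on $\Theta$ with respect to a base measure $d\theta$. The conditional prior $p(\lambda|\theta)$ is defined for all $\lambda\in\R^d$ and is restricted to $\Lambda$ by an indicator. All sets and functions are taken to be measurable, jointly in their arguments. Put
\[
h(\lambda,\theta)=p(\lambda|\theta)I_\Lambda(\lambda),\qquad M(\theta)=\sup_\lambda|p(\lambda|\theta)|,
\]
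so that $0\le h\le M$. Given an empirical risk $R_n$, the quasi-posterior density and its marginal are
\[
q_n(\lambda,\theta)\propto e^{-nR_n(\lambda,\theta)}h(\lambda,\theta)p(\theta),\qquad q_n(\theta)=\int q_n(\lambda,\theta)\,d\lambda .
\]
The conditions below are those of Jiang (2016), with the same numbers. We write $\lambda_0(\theta)$ for his $\lambda(\theta)$.

\begin{cond}\label{c1}
For some $C_n>0$ free of $(\lambda,\theta)$ and some nonrandom $\tau(\theta)>0$, the marginal quasi-likelihood $\tau_n(\theta)=C_n\int_{\R^d}e^{-nR_n(\lambda,\theta)}d\lambda$ obeys
\[
\int|\tau_n(\theta)/\tau(\theta)-1|^2p(\theta)\,d\theta=o_p(1).
\]
\end{cond}

Let $\tl(\theta)=\tl_n(\theta)$ be a data dependent centering, such as an approximate minimizer of $R_n(\cdot,\theta)$. Let $f_n(t|\theta)$ be the probability density in $t\in\R^d$ proportional to $e^{-nR_n(\tl(\theta)+t/\sqrt n,\theta)}$. (If $\tau_n(\theta)$ is $0$ or $\infty$, any density may be used.) Let $\phi_V$ be the $N(0,V)$ density, where $V=V(\theta)$ is nonrandom and positive definite.

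\begin{cond}\label{c2}
For prior-almost every $\theta$, $\int|f_n(t|\theta)-\phi_V(t)|\,dt=o_p(1)$.
\end{cond}

Write $N_n(\lambda|\theta)$ for the $N(\tl(\theta),V(\theta)/n)$ density. With $\lambda_0$ as in Condition \ref{c3} below, define two probability densities on $\Theta$ by
\[
\tilde g_n(\theta)\propto\tau(\theta)h(\tl(\theta),\theta)p(\theta),\qquad
g(\theta)\propto\tau(\theta)h(\lambda_0(\theta),\theta)p(\theta).
\]

\begin{thm}[Jiang 2016]\label{thm}
Assume Conditions \ref{c1} and \ref{c2}, and Conditions \ref{c3}--\ref{c8} below. With probability tending to one, the normalizing constants of $q_n$ and $\tilde g_n$ are positive and finite. Moreover,
\begin{enumerate}
\item[(i)] $\iint|q_n(\lambda,\theta)-N_n(\lambda|\theta)\tilde g_n(\theta)|\,d\lambda\,d\theta=o_p(1)$;
\item[(ii)] $\int|q_n(\theta)-\tilde g_n(\theta)|\,d\theta=o_p(1)$;
\item[(iii)] $\iint|q_n(\lambda,\theta)-N_n(\lambda|\theta)g(\theta)|\,d\lambda\,d\theta=o_p(1)$;
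\item[(iv)] $\int|q_n(\theta)-g(\theta)|\,d\theta=o_p(1)$.
\end{enumerate}
\end{thm}

\begin{cond}\label{c3}
For a nonrandom function $\lambda_0$, $\int\|\tl(\theta)-\lambda_0(\theta)\|^2p(\theta)\,d\theta=o_p(1)$.
\end{cond}

\begin{cond}\label{c4}
The set $\{\theta:\lambda_0(\theta)\in\Lambda\}$ has positive prior probability.
\end{cond}

\begin{cond}\label{c5}
$\int\operatorname{tr}V(\theta)\,p(\theta)\,d\theta<\infty$.
\end{cond}

\begin{cond}\label{c6}
(a) $\int\tau(\theta)^2M(\theta)^2p(\theta)\,d\theta<\infty$.
(b) The function $p(\lambda|\theta)$ is differentiable in $\lambda$, and $\int\tau(\theta)^2\sup_\lambda\|\partial_\lambda p(\lambda|\theta)\|^2p(\theta)\,d\theta<\infty$.
\end{cond}

\begin{cond}\label{c7}
The prior probability that $\lambda_0(\theta)$ is within distance $\delta$ of both $\Lambda$ and $\Lambda^c$ tends to $0$ as $\delta\downarrow0$.
\end{cond}

\begin{cond}\label{c8}
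$B\equiv\int\tau(\theta)h(\lambda_0(\theta),\theta)p(\theta)\,d\theta>0$.
\end{cond}

\begin{rem}
Jiang names Condition \ref{c3} only for results (iii) and (iv). It is also in force for (i) and (ii): his Condition \ref{c7} defines $\lambda_0$ as the limit in Condition \ref{c3}, and his proof of (i) uses it. The theorem has to be read this way. In Example \ref{bad}, results (i) and (ii) fail, although the unrelated choice $\lambda_0\equiv1$ satisfies every condition except Condition \ref{c3}. The true limit $\lambda_0\equiv0$ satisfies every condition except Condition \ref{c7}.
\end{rem}

\begin{rem}\label{weak}
The proof below does not use Conditions \ref{c4} and \ref{c5}. It uses Condition \ref{c6}(b) only for the continuity of $p(\cdot|\theta)$. It uses Condition \ref{c3} only to show that $\tl(\theta)\to\lambda_0(\theta)$ in probability when $\theta$ is drawn from the prior independently of the data. The theorem therefore holds under these weaker assumptions.
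\end{rem}

\section{Proofs}

Draw $(t,\theta)$ from the density $\phi_V(t)p(\theta)$, independently of the data. We write $E$ and $\pto$ for expectation and convergence in probability under the joint law of the data and $(t,\theta)$. We write $E_D$ for the average over $(t,\theta)$ with the data held fixed. The argument $\theta$ is suppressed from now on.

We use two textbook facts. First, $U_n\pto U$ if and only if every subsequence has a further subsequence converging to $U$ almost surely. Second (dominated convergence), if $U_n\pto0$ and $|U_n|\le Y$ with $EY<\infty$, then $E|U_n|\to0$; in that case $E_D|U_n|=o_p(1)$ by Markov's inequality.

\subsection{Proof of result (iii).}

Put $\lambda_n=\tl+t/\sqrt n$ and $L_n=C_nn^{-d/2}e^{-nR_n(\lambda_n)}/\phi_V(t)$. Then $\int L_n\phi_V\,dt=\tau_n$, and $L_n=\tau_nf_n/\phi_V$ whenever $0<\tau_n<\infty$. Define
\[
X_n=L_n\,h(\lambda_n),\qquad X=\tau\,h(\lambda_0),\qquad A_n=E_DX_n .
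\]
By Condition \ref{c6}(a), $\tau M$ is integrable, so $E_DX=B<\infty$. The substitution $\lambda=\tl+t/\sqrt n$ turns the integral in (iii) into $E_D|X_n/A_n-X/B|$.

\medskip
{\em Convergence in probability.} Any $U\ge0$ satisfies $E\min(U,1)\le E\min(E_DU,1)$. Hence Conditions \ref{c1} and \ref{c3} give $\tau_n\pto\tau$ and $\tl\pto\lambda_0$. The integral in Condition \ref{c2} is at most $2$, so averaging it over the data and then over $\theta$ gives $E|f_n/\phi_V-1|\to0$. Thus
\[
L_n\pto\tau,\qquad\lambda_n\pto\lambda_0 .
\]
By Condition \ref{c7}, almost surely $\lambda_0$ is not a boundary point of $\Lambda$. Since $p(\cdot|\theta)$ is continuous, $h$ is almost surely continuous at $\lambda_0$. The subsequence criterion now gives
\begin{equation}\label{conv}
X_n\pto X,\qquad h(\tl)\pto h(\lambda_0).
\end{equation}

\medskip
{\em Convergence in $L_1$.} Let $Z_n$ be the positive part of $|X_n-X|-(L_n-\tau)M$. Then $Z_n\pto0$. Also $Z_n\le2\tau M$, because $|X_n-X|\le(L_n+\tau)M$. From the definition of $Z_n$ and $\int L_n\phi_V\,dt=\tau_n$,
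\begin{equation}\label{main}
E_D|X_n-X|\le E_DZ_n+E_D\big[(\tau_n/\tau-1)\,\tau M\big]=o_p(1).
\end{equation}
Here the first term is $o_p(1)$ by dominated convergence. The second is $o_p(1)$ by the Cauchy--Schwarz inequality and Conditions \ref{c1} and \ref{c6}(a).

In particular $A_n=B+o_p(1)$. Since $B>0$, we have $0<A_n<\infty$ with probability tending to one, and on that event
\begin{equation}\label{norm}
E_D\left|\frac{X_n}{A_n}-\frac XB\right|\le\frac{|A_n-B|+E_D|X_n-X|}{B}=o_p(1),
\end{equation}
by adding and subtracting $X_n/B$. \hfill Q.E.D.

\subsection{Proof of result (i).}

Let $\tilde X_n=\tau h(\tl)$. Then $|\tilde X_n-X|\le\tau M$, so (\ref{conv}) and dominated convergence give $E_D|\tilde X_n-X|=o_p(1)$. The normalizing constant $E_D\tilde X_n$ of $\tilde g_n$ is therefore $B+o_p(1)$. With $\tilde X_n$ in place of $X_n$, (\ref{norm}) says that $N_n\tilde g_n$ and $N_ng$ are at $L_1$ distance $o_p(1)$. Now apply (iii). \hfill Q.E.D.

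\subsection{Proof of results (ii) and (iv).}

Integrate out $\lambda$ in (i) and (iii), using $|\int u\,d\lambda|\le\int|u|\,d\lambda$. \hfill Q.E.D.

\section{Regularity conditions for BGMM (Bayesian Generalized Method of Moments)}

The proof also leaves less to check in applications. Extend Example \ref{bmi} to any Borel set $\Lambda$, with independent and identically distributed $W_i$. Let $e^{-nR_n(\lambda,\theta)}$ be the $N(\bar m(\theta),v_n(\theta)/n)$ density at $\lambda$, where $v_n(\theta)$ is positive definite and may depend on the data. Take $\tl=\bar m$, $\lambda_0(\theta)=Em(W,\theta)$ and $\tau=1$. Suppose that $B>0$, that $\int M(\theta)p(\theta)\,d\theta<\infty$, and that for prior-almost every $\theta$:
\begin{enumerate}
\item[(a)] $E\|m(W,\theta)\|<\infty$;
\item[(b)] $v_n(\theta)$ converges in probability to a nonrandom positive definite $V(\theta)$;
\item[(c)] $p(\cdot|\theta)$ is continuous, and $Em(W,\theta)$ is not a boundary point of $\Lambda$.
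\end{enumerate}
Then results (i)--(iv) hold.

Indeed, $\tau_n=1$ with $C_n=1$. The second term in (\ref{main}) vanishes, so integrability of $M$ is all that is needed of Condition \ref{c6}(a). Next, $\int|\phi_v-\phi_V|\,dt=2\int(\phi_V-\phi_v)^+dt\to0$ as $v\to V$, by dominated convergence, so (b) gives Condition \ref{c2}. By (a) and the law of large numbers, $P(\|\bar m(\theta)-\lambda_0(\theta)\|>\epsilon)\to0$ for almost every fixed $\theta$ and every $\epsilon>0$. Averaging over $\theta$ gives $\tl\pto\lambda_0$. Finally, (c) gives the continuity of $h$ at $\lambda_0$. By Remark \ref{weak}, nothing more is needed.

The verification in Section 5 of Jiang (2016) uses a compact $\Theta$, a uniform law of large numbers, a bounded $\operatorname{tr}V$ and bounded derivatives of the prior. None of these is required here.

\section{Discussions}

Jiang's theorem rests on two facts. The constrained prior is continuous at almost every limit point, and the mass of the unconstrained quasi-likelihood, weighted by the envelope $M$, converges. The first gives convergence of the unnormalized posterior density in probability, and the second prevents any mass from escaping. Like the original theorem, the result carries no rate of convergence. A rate would require quantitative forms of the conditions, in particular a bound on the prior mass near the boundary.

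\begin{thebibliography}{99}

\bibitem{AM} Andrews, I. \& A. Mikusheva (2022). Optimal decision rules for weak GMM. {\it Econometrica} 90, 715--748.

\bibitem{CHKW} Chernozhukov, V., C. B. Hansen, L. Kong \& W. Wang (2025). Plausible GMM: a quasi-Bayesian approach. arXiv:2507.00555.

\bibitem{CH} Chernozhukov, V. \& H. Hong (2003). An MCMC approach to classical estimation. {\it Journal of Econometrics} 115, 293--346.

\bibitem{Gl} Glick, N. (1974). Consistency conditions for probability estimators and integrals of density estimators. {\it Utilitas Mathematica} 6, 61--74.

\bibitem{Gu} Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information: two illustrative scenarios involving mismeasured variables. {\it Statistical Science} 20, 111--140.

\bibitem{J} Jiang, W. (2016). On limiting distribution of quasi-posteriors under partial identification. arXiv:1610.01747.

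\bibitem{LJ} Liao, Y. \& W. Jiang (2010). Bayesian analysis in moment inequality models. {\it The Annals of Statistics} 38, 275--316.

\bibitem{Mi} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\it Journal of Machine Learning Research} 22. arXiv:1907.09611.

\bibitem{MS} Moon, H. R. \& F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. {\it Econometrica} 80, 755--782.

\bibitem{Po} Poirier, D. J. (1998). Revising beliefs in nonidentified models. {\it Econometric Theory} 14, 483--509.

\bibitem{Pr} Pratt, J. W. (1960). On interchanging limits and integrals. {\it The Annals of Mathematical Statistics} 31, 74--77.

\bibitem{Sc} Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. {\it The Annals of Mathematical Statistics} 18, 434--438.

\bibitem{vdV} van der Vaart, A. W. (2000). {\it Asymptotic Statistics}. Cambridge University Press.

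\end{thebibliography}
\end{document}
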